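# A hybrid integrator-gain system is negative imaginary at every non-resonant tone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a hybrid integrator-gain system (HIGS) is negative imaginary (NI) separately at each frequency of its input. For an input made of a bias and finitely many tones, we prove that the describing function at a tone has nonpositive imaginary part, provided that its frequency takes part in no integer relation with the others. This condition is also necessary if the conclusion is to hold for all HIGS parameters, amplitudes and biases. We then consider a HIGS of sufficiently small gain in positive feedback with a flexible structure whose modal frequencies are non-resonant. If the structure is NI, every weighted sum of modal energies decays up to an arbitrarily small error, and a non-resonant sinusoidal disturbance produces a unique, globally attracting periodic response. Without disturbances, stability survives an extra phase lag of up to $90^\circ$ at each mode. The gain thresholds are independent of the damping, which may be zero.

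## I. INTRODUCTION

The hybrid integrator-gain system (HIGS) [1] integrates its input until a sector constraint would be violated, and then acts as a gain. Its describing function rolls off like an integrator but lags by at most about $38^\circ$.

Negative imaginary (NI) systems theory [2] addresses flexible structures with collocated force actuators and position sensors. A stable scalar linear system is NI if its frequency response has nonpositive imaginary part at every positive frequency. Nonlinear NI (NNI) systems are defined instead by one dissipation inequality [3], or by an integral over a sufficiently wide frequency band [4]. Motivated by the phase of the describing function, Shi, Nikooienejad, Petersen and Moheimani [5] showed that a HIGS is NNI and that a suitable HIGS stabilizes a given linear NI plant. Later work covers parallel and cascaded elements [6], integral resonant control [7] and digital control [8].

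The dissipation inequality says less than the linear NI property. A linear NI controller absorbs energy from every tone of its input. An NNI controller absorbs energy only in total, so it might draw energy from a disturbance, or from one mode, and deliver it to another mode. Forced HIGS loops have been studied through convergence conditions based on linear matrix inequalities [9] and on incremental small gain [10]. These conditions do not depend on the input, and we will see that no such condition can cover an undamped NI mode. Conditions that depend on the forcing period are available for memoryless slope-restricted nonlinearities [11], a class that does not include the HIGS.

It is therefore natural to ask whether a HIGS is NI *tone by tone*. We show that, on average over the phase of a tone, a HIGS starting from rest does nonpositive work on that tone, whatever the rest of the input may be. It follows that the multiple-input describing function [12] is NI at every non-resonant tone. With a bias allowed, this fails for some HIGS at every resonant tone, and the non-resonant phases are dense in the whole NI range. Thus the $38^\circ$ bound is lost under biased multi-tone inputs, while the NI bound remains.

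We derive three closed-loop consequences, each for non-resonant frequencies and for gains below a threshold that is independent of the damping. They concern the energy of individual modes, the uniqueness of the sinusoidal response, and plants with too much phase lag to be NI.

Section II collects the required facts about the HIGS. Section III contains the main results, Section IV revisits the nanopositioner of [5], and Section V gives concluding remarks.

**Notation:** $\Re$ and $\Im$ denote real and imaginary parts, $a^+=\max(a,0)$, and $\mathrm e$ is the base of the natural logarithm. Time averages are written $\langle f\rangle=\lim_{T\to\infty}T^{-1}\int_0^Tf\,dt$. Area measure on $\mathbb C$ is $dA$. For weights $p_i>0$ and $x\in\mathbb C^n$, we write $|x|_p^2=\sum_ip_i|x_i|^2$.

## II. PRELIMINARIES

### A. Hybrid Integrator-Gain System

A HIGS with parameters $k_h,\omega_h>0$ has input $e$ and a state $u$, which is also its output. It satisfies the sector constraint $eu\ge u^2/k_h$ and

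$$
\begin{cases}
u=k_he, & \text{if } u=k_he \text{ and } \omega_he^2>k_he\dot e \quad\text{(gain mode)},\\
\dot u=\omega_he, & \text{otherwise}\quad\text{(integrator mode)}.
\end{cases}\tag{1}
$$

Inputs are locally Lipschitz. A solution is locally absolutely continuous, stays in the sector, and satisfies (1) almost everywhere. Well-posedness is studied in [13]. We use an explicit formula that follows from Skorokhod's reflection lemma.

**Lemma 1.** *For each $u(0)$ in the sector, the unique solution of (1) is $u=P[e,u(0)]-P[-e,-u(0)]$, where*

$$
P[e,u_0](t)=\min\Big\{u_0^++\omega_h\!\int_0^te^+,\ \min_{0\le s\le t}\Big(k_he^+(s)+\omega_h\!\int_s^te^+\Big)\Big\}.\tag{2}
$$

*Proof.* The sector constraint forces $u=0$ at the zeros of $e$. By symmetry, it suffices to consider a maximal interval on which $e>0$. Let $s_0$ be its left endpoint and put $\lambda(t)=u(s_0)+\omega_h\int_{s_0}^te-u(t)$. Then (1) says that $u\le k_he$, that $\lambda$ is nondecreasing, and that $\lambda$ increases only where $u=k_he$. By Skorokhod's lemma [14, Lemma 3.6.14], exactly one continuous function with $\lambda(s_0)=0$ has these properties, namely

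$$
\lambda(t)=\max_{s_0\le s\le t}\Big(u(s_0)+\omega_h\int_{s_0}^se-k_he(s)\Big)^+ .
$$

This gives (2), because terms with $s<s_0$ do not lower the minimum and $P[-e,-u(0)]$ vanishes on the interval. The resulting $u$ is locally Lipschitz and lies in the sector. ∎

We write $\mathcal H[e]$ for the output with $u(0)=0$. The operator $\mathcal H$ is odd and positively homogeneous. Multiplying both $k_h$ and $\omega_h$ by $\varepsilon$ multiplies $\mathcal H$ by $\varepsilon$. By (2), any two input-output pairs satisfy

$$
|u(t)-\tilde u(t)|\le|u(s)-\tilde u(s)|+2\big(k_h+\omega_h(t-s)\big)\max_{[s,t]}|e-\tilde e|,\qquad s\le t.\tag{3}
$$

### B. Multi-Tone Frequency Analysis of HIGS

For distinct frequencies $\omega_i>0$, consider the input

$$
e=c+\sum_{i=1}^ne_i,\qquad e_i(t)=\Re(z_i\mathrm e^{j\omega_it}).\tag{4}
$$

There is an $L>0$, independent of the phases, such that every interval of length $L$ contains a zero of $e$ or satisfies $\omega_h\int|e|\ge k_h\sup|e|$. For $c\ne0$, this holds because $e-c$ has a bounded primitive. For $c=0$, every interval of length $L=\sum_i\pi/\omega_i$ contains a zero, because the $2^n$ values $e(t+\sum_{i\in I}\pi/\omega_i)$, $I\subseteq\{1,\dots,n\}$, sum to zero.

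For $t\ge L$, only the terms with $s\in[t-L,t]$ therefore matter in (2). Hence $u(t)$ is a continuous function of $(\mathrm e^{j\omega_1t},\dots,\mathrm e^{j\omega_nt})$. Let $K$ be the closure of this curve in the torus. By the Kronecker-Weyl theorem, time averages equal Haar averages over $K$. Moreover, $K$ consists of the points $\zeta$ with $\prod_l\zeta_l^{m_l}=1$ for every integer relation $\sum_lm_l\omega_l=0$.

**Definition 1.** [12] For $z_i\neq0$, the describing function at tone $i$ is $N_i=2\langle u\,\mathrm e^{-j\omega_it}\rangle/z_i$.

Equivalently,

$$
\langle ue_i\rangle=\tfrac12|z_i|^2\,\Re N_i,\qquad\langle u\dot e_i\rangle=\tfrac12\omega_i|z_i|^2\,\Im N_i.\tag{5}
$$

For one unbiased tone, $N_1$ is the usual describing function $D_h(j\omega_1)$.

**Definition 2.** The frequency $\omega_i$ is *non-resonant* if $m_i=0$ in every integer relation $\sum_lm_l\omega_l=0$. Otherwise it is *resonant*.

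Thus $\omega_i$ is non-resonant exactly when $K$ contains the $i$-th coordinate circle. In that case, $N_i$ does not depend on $\arg z_i$. The other frequencies may be commensurate with each other.

### C. Negative Imaginary Systems

A proper scalar transfer function $G$ is NI if it has no poles at the origin or in $\Re s>0$, if $\Im G(j\omega)\le0$ at all regular points $\omega>0$, and if each pole $j\omega_0$ with $\omega_0>0$ is simple with $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)\ge0$ (see [5]).

The NNI property proved in [5] is $\frac{d}{dt}\big(u^2/2k_h\big)\le e\dot u$. For the input (4), it gives $\langle u\dot e\rangle\le0$, that is,

$$
\sum_i\omega_i|z_i|^2\,\Im N_i\le0.\tag{6}
$$

Also, by (2), $u(t)e(t)>0$ whenever $t>0$ and $e(t)\ne0$. For $c=0$ and $e\not\equiv0$, this gives

$$
\sum_i|z_i|^2\,\Re N_i>0.\tag{7}
$$

Here and below, terms with zero amplitude are omitted.

## III. MAIN RESULTS

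In this section, we first determine when each term of (6) is nonpositive. We then apply the answer to feedback interconnections.

### A. Tone-by-Tone NI Property of a HIGS

Fix $\omega>0$ and an arbitrary locally Lipschitz background signal $f$. For $z\in\mathbb C$, let

$$
v_z(t)=\Re(z\mathrm e^{j\omega t}),\qquad e_z=f+v_z,\qquad u_z=\mathcal H[e_z].
$$

Let $\tau_z(t)$ be the time elapsed since the last instant in $[0,t]$ at which $u_z=k_he_z$. If there is no such instant, let $\tau_z(t)=t$.

**Theorem 2.** *For every background $f$ and all $a,T>0$,*

$$
\int_0^{2\pi}\!\!\int_0^Tu_z\dot v_z\Big|_{z=a\mathrm e^{j\varphi}}dt\,d\varphi\ \le\ -\omega_h\int_{|z|\le a}\int_0^T\big(1-\cos\omega\tau_z(t)\big)\,dt\,dA\ \le\ 0.\tag{8}
$$

*Proof.* By (3), $u_z(t)$ is Lipschitz in $z$, uniformly for $t\in[0,T]$. By the theorems of Rademacher and Fubini, for almost every $z$ it is differentiable in $z$ for almost every $t$. Put

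$$
g_z(t)=\Big(\frac{\partial}{\partial\Re z}-j\frac{\partial}{\partial\Im z}\Big)u_z(t).
$$

The same differential operator maps $e_z(t)$ to $\mathrm e^{j\omega t}$. Green's theorem gives $\int_{|z|\le a}g_z\,dA=a\int_0^{2\pi}u_{a\mathrm e^{j\varphi}}\,\mathrm e^{-j\varphi}d\varphi$. On the circle $z=a\mathrm e^{j\varphi}$, we have $\dot v_z=a\omega\,\Im\,\mathrm e^{-j(\omega t+\varphi)}$. Hence the left side of (8) equals

$$
\int_{|z|\le a}\int_0^T\omega\,\Im\big(\mathrm e^{-j\omega t}g_z(t)\big)\,dt\,dA.\tag{9}
$$

Fix $z$ and a time $t$ of differentiability. We use the following fact. If a function of $w\in\mathbb C$ is differentiable at $z$ and touches the convex function $w\mapsto e_w^+(s)$ from below there, then its gradient is a subgradient of that function. The gradient is therefore $\chi\nabla_we_w(s)$ for some $\chi\in[0,1]$.

***Case 1.*** Suppose $u_z(t)=k_he_z(t)$. By symmetry, let $e_z(t)\ge0$. Then $u_w(t)\le k_he_w^+(t)$ for all $w$, with equality at $z$. Thus $g_z(t)=\chi k_h\mathrm e^{j\omega t}$. The integrand in (9) vanishes, and so does $1-\cos\omega\tau_z(t)$.

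***Case 2.*** Suppose $t$ lies in a component $(s,s+\ell)$ of the open set $\{t\in(0,T):u_z\ne k_he_z\}$. On this interval, $e_z$ has no zero, the HIGS integrates, and $\tau_z(t)=t-s$. By symmetry, let $e_z>0$ there. If $u_z(s)=k_he_z(s)$, then (2) gives

$$
u_w(t)-\omega_h\int_s^te_w^+\le k_he_w^+(s),
$$

with equality at $w=z$. Otherwise $s=0$, and the same statement holds with right side zero. The integral is differentiable at $w=z$, since $e_z>0$ on $(s,t]$. In both situations,

$$
g_z(t)=\chi k_h\mathrm e^{j\omega s}+\omega_h\frac{\mathrm e^{j\omega t}-\mathrm e^{j\omega s}}{j\omega},\qquad\chi\in[0,1].
$$

The number $\chi$ is constant on the component. Indeed, if $s<t_1<t_2<s+\ell$ and $w$ is near $z$, then $u_w\neq k_he_w$ on $[t_1,t_2]$, so $u_w(t_2)-u_w(t_1)=\omega_h\int_{t_1}^{t_2}e_w$. Now

$$
\omega\,\Im\big(\mathrm e^{-j\omega t}g_z(t)\big)=-\chi k_h\omega\sin\omega(t-s)-\omega_h\big(1-\cos\omega\tau_z(t)\big).
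$$

The first term integrates over the component to $-\chi k_h(1-\cos\omega\ell)\le0$. Summing over the components and substituting in (9) proves (8). ∎

**Remark 1.** The use of Green's theorem is an integrated form of the classical relation between ordinary and incremental describing functions [12]. Since $f$ is arbitrary, we may also condition on it. Theorem 2 thus applies to each line of a multisine with independent uniform phases, as used in frequency response measurement [15], even when the frequencies are commensurate.

**Theorem 3.** *Consider inputs of the form (4) with $z_i\ne0$.*

1. *If $\omega_i$ is non-resonant, then $\Im N_i\le0$ for every HIGS. Equality holds if and only if $k_he\dot e\le\omega_he^2$ for all $t$, and then $N_i=k_h$. In particular, $\Im N_i<0$ if $c=0$.*
2. *If $\omega_i$ is resonant, then there are a HIGS, amplitudes $z_l$ and a bias $c$ for which $\Im N_i>0$.*
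3. *For every HIGS, the phases of $N_2$ obtained from biased two-tone inputs with irrational frequency ratio are dense in $(-\pi,0)$.*

*Proof.* 1) Apply Theorem 2 with $f=e-e_i$, $\omega=\omega_i$ and $a=|z_i|$. Divide by $T$ and let $T\to\infty$. Since $N_i$ does not depend on $\arg z_i$, (5) and Fatou's lemma give

$$
\pi\omega a^2\,\Im N_i\le-\omega_h\int_{|z|\le a}\liminf_{T\to\infty}\frac1T\int_0^T(1-\cos\omega\tau_z)\,dt\,dA\le0.
$$

Suppose $k_he\dot e>\omega_he^2$ at some time. The same is then true of $e_z$ for all $z$ in a nonempty open subset of the disc. For each such $z$, almost periodicity shows that this inequality holds on a sequence of disjoint intervals of a fixed length $\ell>0$, with bounded gaps. Inside each interval, $|u_z|<k_h|e_z|$ by (2), so $\tau_z$ grows at unit rate. Each interval contributes at least $\ell-(2/\omega)|\sin(\omega\ell/2)|>0$ to the time integral. Hence $\Im N_i<0$.

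Suppose instead that $k_he\dot e\le\omega_he^2$ for all $t$. By Gronwall's inequality, a zero of $e$ would force $e$ to vanish from then on. Thus $e$ has no zero, and in particular $c\neq0$. Say $e>0$. Then $k_he(s)+\omega_h\int_s^te$ is nonincreasing in $s$. Therefore $u=k_he$ for $t\ge L$, and $N_i=k_h$.

2) We regard steady-state signals as functions on $K$. The function

$$
\Phi(z)=\min_{\zeta\in K}\Re\sum_lz_l\zeta_l
$$

is concave and Lipschitz on $\mathbb C^n$. Where it is differentiable, the minimizer $\zeta^*$ is unique and $\partial\Phi/\partial\arg z_i=\dot e_i(\zeta^*)/\omega_i$. We have $\Phi(-1,\dots,-1)=-n$. Since $K$ does not contain the $i$-th coordinate circle, a suitable rotation of the $i$-th entry increases this value. So $\Phi$ depends on $\arg z_i$, and the derivative above is negative on a set of positive measure. Fix such a $z$. Then the unique minimizer of $\sum_le_l$ lies in the open set $Q=\{\dot e_i<0\}\subset K$.

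Take $k_h=1$, and take $\omega_h$ so large that all minimizers of $b=\sum_l(e_l-\dot e_l/\omega_h)$ lie in $Q$. Put $b_0=b-\min b$ and $c=-\min b-\eta$, where $\eta>0$. Then $e-\dot e/\omega_h=b_0-\eta$, so

$$
e(t)=\omega_h\int_0^\infty\mathrm e^{-\omega_hs}\,b_0(t+s)\,ds-\eta.
$$

Along each orbit, $b_0$ is nonnegative, analytic and nonconstant, so it vanishes on no orbit segment. For small $\eta$, the input $e$ is thus bounded below on $K$ by a positive constant, and $L$ can be chosen independently of $\eta$. By (2),

$$
e(t)-u(t)=\omega_h\max_{0\le\ell\le L}\int_{t-\ell}^t(\eta-b_0)\ \ge0.
$$

This function is positive at the minimizers of $b$. We claim that it vanishes outside $Q$ when $\eta$ is small. Otherwise, as $\eta\to0$, there would be orbit segments of length at most $L$, ending outside $Q$, on which the mean of $b_0$ is less than $\eta$. A subsequence would converge either to a zero of $b_0$ outside $Q$ or to a nontrivial segment on which $b_0=0$. Both are impossible. Since $\langle e\dot e_i\rangle=0$, we obtain $\langle u\dot e_i\rangle=-\langle(e-u)\dot e_i\rangle>0$.

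3) Take $e=2+\cos\Omega t+a\cos\mu\Omega t$, with $\mu\in(0,1)$ irrational. After rescaling time, letting $\Omega\to\infty$ is the same as setting $\Omega=1$ and letting $\omega_h\to0$.

For $a=0$, the function of $s$ minimized in (2) is a sinusoid plus a decreasing linear term. Its minimizer is either $t$ or the single local minimum in $(t-2\pi,t)$. Apart from finitely many $t$ in each period, the minimizer is unique, and we write it as $t-\tau(t)$. At a unique minimizer, the derivative of the minimum with respect to $a$ equals the derivative of the minimized function. Dominated convergence on the two-dimensional torus then gives

$$
\lim_{a\to0}N_2=\frac1{2\pi}\int_0^{2\pi}\Big(k_h\mathrm e^{-j\mu\tau(t)}+\omega_h\int_0^{\tau(t)}\mathrm e^{-j\mu r}dr\Big)dt.
$$

As $\omega_h\to0$, we have $\tau(t)\to(t-\pi)\bmod2\pi$ almost everywhere. The right side tends to $k_h\mathrm e^{-j\pi\mu}\sin(\pi\mu)/(\pi\mu)$, whose phase is $-\pi\mu$. ∎

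### B. Closed-loop Interconnection of a Flexible Structure and a HIGS

Consider the HIGS (1) in positive feedback with a plant given in complex modal coordinates:

$$
\dot x_i=(j\omega_i-\sigma_i)x_i+\varepsilon b_iu,\qquad y=\Re\sum_{i=1}^nx_i,\qquad e=y+d.\tag{10}
$$

Here $0\le\sigma_i\le\omega_i$, and $b_i=-j\beta_i\mathrm e^{-j\alpha_i}$ with $\beta_i>0$. The transfer function from $\varepsilon u$ to $y$ is

$$
G(s)=\sum_{i=1}^n\beta_i\frac{\omega_i\cos\alpha_i-(s+\sigma_i)\sin\alpha_i}{(s+\sigma_i)^2+\omega_i^2}.
$$

If all $\alpha_i=0$, this is the standard NI model of a collocated structure. In general, $\alpha_i$ is an extra phase lag at mode $i$. The factor $\varepsilon>0$ means that the implemented HIGS has parameters $(\varepsilon k_h,\varepsilon\omega_h)$. The ratio $\omega_h/k_h$ is arbitrary.

The disturbance is a finite sum $d(t)=\sum_l\Re(d_l\mathrm e^{j\nu_lt})$ with fixed frequencies $\nu_l>0$, and $\|d\|=\sum_l|d_l|$. All the frequencies $\omega_i,\nu_l$ are distinct. A disturbance of this type at the plant input reduces to (10) on subtracting the open-loop forced motion. By (3) and Picard iteration, solutions of (1), (10) exist for all $t\geq 0$, are unique, and depend continuously on the initial state.

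We use first-order averaging [16], in a form that is uniform in the damping. The symbol $C$ denotes constants independent of $\varepsilon$, the $\sigma_i$, the solution and the window length $T$. Constants $C_T$ may also depend on $T$. For $\xi\in\mathbb C^n$, let

$$
y_\xi(t)=\sum_i\Re(\xi_i\mathrm e^{j\omega_it}),\qquad q_\xi(t)=\sum_ip_i\,\Re(\bar b_i\xi_i\mathrm e^{j\omega_it}).
$$

**Lemma 4.** *Let $x$ solve the modal equations in (10) for any input with $|u|\le M$ on $[0,T]$. Put $\xi=x(0)$ and $\Delta^2=\sum_ip_i(1-\mathrm e^{-\sigma_iT})^2|\xi_i|^2$. Then, on $[0,T]$,*

$$
|x|_p\le|\xi|_p+C\varepsilon TM,\qquad|y-y_\xi|\le C(\Delta+\varepsilon TM),\tag{11}
$$

*and*

$$
|x(T)|_p^2\le|\xi|_p^2-\Delta^2+2\varepsilon\int_0^Tuq_\xi\,dt+C_T\varepsilon M(\Delta+\varepsilon M).\tag{12}
$$

*Proof.* Variation of constants gives (11) and

$$
|x_i(T)|^2\le\mathrm e^{-2\sigma_iT}|\xi_i|^2+2\varepsilon\int_0^T\mathrm e^{-\sigma_i(2T-t)}u\,\Re(\bar b_i\xi_i\mathrm e^{j\omega_it})\,dt+(\varepsilon\beta_iTM)^2.
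$$

For $t\in[0,T]$, we have $1-\mathrm e^{-\sigma_i(2T-t)}\le2(1-\mathrm e^{-\sigma_iT})$. Also, $1-\mathrm e^{-2\sigma_iT}\ge(1-\mathrm e^{-\sigma_iT})^2$. Multiplying by $p_i$ and summing proves (12). ∎

By (5), the averaged form of the integral in (12) is

$$
J(\xi,d):=\big\langle\mathcal H[y_\xi+d]\,q_\xi\big\rangle=\frac12\sum_ip_i\beta_i|\xi_i|^2\big(\cos\alpha_i\,\Im N_i-\sin\alpha_i\,\Re N_i\big),\tag{13}
$$

where the $N_i$ correspond to the input $y_\xi+d$.

**Lemma 5.** *Suppose $J(\xi,d)<0$ for all $\xi\ne0$ and all amplitudes $d_l$. For each $\eta\in(0,1)$, there are $\varepsilon_0,\kappa>0$ such that*

$$
|x(t)|_p\le(1+\eta)\mathrm e^{-\kappa\varepsilon t}|x(0)|_p+\eta\|d\|,\qquad t\ge0,\tag{14}
$$

*for all $\varepsilon\in(0,\varepsilon_0]$, all $\sigma_i\in[0,\omega_i]$, all $d_l$ and all solutions.*

*Proof.* In this proof, constants may depend on $\eta$. Let $J_T$ be the average in (13) taken over $[0,T]$. The signal $y_\xi+d$ has a zero in every interval of a fixed length $L$. By (3), the functions $J_T$ are therefore equi-Lipschitz on the compact set $\{|\xi|_p=1,\ \|d\|\le2/\eta\}$. They converge to $J$ uniformly on this set, so $J_T\le-2\kappa$ there for some $\kappa>0$ and all large $T$.

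Consider a window of length $T$ and shift it to $[0,T]$. This changes only the phases of $d$. From $|u|\le k_h|e|$ and (11), we get $M:=\max_{[0,T]}|u|\le C(|\xi|_p+\|d\|)$ when $\varepsilon T$ is small. Hence

$$
|x(t)|_p\le|\xi|_p+C\varepsilon T(|\xi|_p+\|d\|),\qquad t\in[0,T].\tag{15}
$$

Suppose $\xi\ne0$ and $|\xi|_p\ge\eta\|d\|/2$. By homogeneity, let $|\xi|_p=1$. At a zero $s\in[0,L]$ of $y_\xi+d$, we have $\mathcal H[y_\xi+d](s)=0$ and $|u(s)|\le k_h|y(s)-y_\xi(s)|$. By (3) and (11), the difference $|u-\mathcal H[y_\xi+d]|$ is at most $C_T(\Delta+\varepsilon)$ on $[L,T]$. On $[0,L]$, it is at most $C$. Thus (12) gives

$$
|x(T)|_p^2\le1-4\kappa\varepsilon T+C\varepsilon-\Delta^2+C_T\varepsilon(\Delta+\varepsilon)\le1-4\kappa\varepsilon T+C\varepsilon+C_T\varepsilon^2.
$$

Choosing first $T$ large and then $\varepsilon_0$ small, we obtain $|x(T)|_p\le\mathrm e^{-\kappa\varepsilon T}|\xi|_p$.

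In the remaining case, (15) gives $|x(T)|_p\le\frac34\eta\|d\|$ for small $\varepsilon_0$. By induction,

$$
|x(mT)|_p\le\max\{\mathrm e^{-\kappa\varepsilon mT}|x(0)|_p,\ \tfrac34\eta\|d\|\}.
$$

Applying (15) between these instants and decreasing $\varepsilon_0$ once more proves (14). ∎

**Theorem 6.** *Let all $\alpha_i=0$, and let each $\omega_i$ be non-resonant in the combined list of modal and disturbance frequencies. For every choice of weights $p_i>0$ and every $\eta\in(0,1)$, there are $\varepsilon_0,\kappa>0$, independent of the damping and the disturbance amplitudes, such that (14) holds for $0<\varepsilon\le\varepsilon_0$.*

*Proof.* By Theorem 3, every term of (13) with $\xi_i\ne0$ is negative. Lemma 5 applies. ∎

Taking $p_i=1$ and all other weights equal to $\eta^2$ gives

$$
|x_i(t)|\le(1+\eta)\big(|x_i(0)|+\eta|x(0)|\big)+\eta\|d\|.
$$

So neither the disturbance nor the other modes can build up an appreciable vibration in mode $i$, even over an infinite horizon. By comparison, (6) controls the sign of (13) only for $d=0$ and for weights proportional to $\omega_i/\beta_i$.

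The closed-loop Bode plot in [5] is computed from $D_h$. The next theorem shows that, at small gain, such a plot describes an actual steady state.

**Theorem 7.** *Let all $\alpha_i=0$, let $d$ be a nonzero sinusoid of frequency $\nu$, and let $\omega_1,\dots,\omega_n,\nu$ be rationally independent. There is an $\varepsilon_0>0$, independent of the damping and the amplitude of $d$, such that for $0<\varepsilon\le\varepsilon_0$ the loop has a unique $2\pi/\nu$-periodic solution. Every solution converges to it exponentially. Its first-harmonic gain from $d$ to $y$ is $\varepsilon G(j\nu)D_h(j\nu)+O(\varepsilon^2)$.*

*Proof.* By homogeneity and a time shift, let $d=\sin\nu t$. Take all $p_i=1$. Let $r>0$ be small, to be chosen later. By Theorem 6 and (10), if $\varepsilon$ is small enough, every solution eventually satisfies $|y|,|\dot y|\le r$. We compare two such solutions and denote their difference by $(\delta x,\delta u,\delta e)$. The constants below are independent of $r$.

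***Step 1: linearization.*** Let $t_m$ be the zeros of $d$, and let $\gamma=2\arctan(k_h\nu/\omega_h)$. Define the linear operator

$$
(\Lambda v)(t)=\begin{cases}\omega_h\int_{t_m}^tv, & t_m\le t<t_m+\gamma/\nu,\\ k_hv(t), & t_m+\gamma/\nu\le t<t_{m+1}.\end{cases}
$$

On a positive half-wave of $d$, the function $k_hd(t)-\omega_h\int_{t_m}^td$ has simple zeros at $t_m$ and $t_m+\gamma/\nu$. It is positive between them and has negative derivative on $[t_m+\gamma/\nu,t_{m+1}]$. These properties persist under $C^1$-small perturbations. By (2), each solution therefore integrates from a simple zero of its input, within $Cr$ of $t_m$, until a time within $Cr$ of $t_m+\gamma/\nu$. It then stays in gain mode until the next zero. Negative half-waves are symmetric. Between corresponding zeros of the two inputs, both inputs are bounded in modulus by the maximum of $|\delta e|$ there.

Shift a window of length $T$ to $[0,T]$. Put $L=2\pi/\nu$ and $E=\max_{[0,T]}|\delta e|$. The preceding description gives

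$$
|\delta u-\Lambda\delta e|\le CrE\quad\text{on }[L,T],\text{ outside a set of measure at most }C_Tr.\tag{16}
$$

Applying (3) from the last zero of one input gives $|\delta u|\le CE$ on all of $[L,T]$.

***Step 2: averaging.*** We have $\Lambda\mathrm e^{j\omega t}=m_\omega(t)\mathrm e^{j\omega t}$, where $m_\omega$ has period $\pi/\nu$. Direct integration gives

$$
\Im\langle m_\omega\rangle=-\frac{\omega_h}{\pi\omega}\Big(\gamma-\frac\nu\omega\sin\frac{\omega\gamma}\nu\Big)<0.\tag{17}
$$

The product $(\Lambda y_\xi)q_\xi$ equals $\frac12\sum_i\beta_i|\xi_i|^2\Im m_{\omega_i}$ plus finitely many terms, each a $\pi/\nu$-periodic function times $\mathrm e^{j\mu t}$. Here $\mu=\pm\omega_i\pm\omega_l\ne0$. Since $\mu\notin2\nu\mathbb Z$, these terms have bounded primitives. Hence, for some $\kappa_1>0$ and every position of the window,

$$
\int_L^T(\Lambda y_\xi)q_\xi\,dt\le(C-\kappa_1T)|\xi|^2.\tag{18}
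$$

***Step 3: contraction.*** Put $\xi=\delta x(0)$, $h=|\delta u(0)|$ and $R=|\xi|+h$. By (3) and Step 1, $M:=\max_{[0,T]}|\delta u|\le h+CE$. By (11), $E\le C(|\xi|+\varepsilon TM)$. For small $\varepsilon T$, it follows that $M\le CR$ and $|\delta u(T)|\le C(|\xi|+\varepsilon TR)$.

Let $W=|\delta x|^2+\varepsilon|\delta u|^2$. Apply (12) to the difference of the solutions. The integral over $[0,L]$ is at most $C|\xi|R$. On $[L,T]$, use (16), (11) and (18). This gives

$$
W(T)-W(0)\le\varepsilon\big(-2\kappa_1T|\xi|^2+C|\xi|R-h^2\big)-\Delta^2+C_T\varepsilon R(rR+\Delta+\varepsilon R).
$$

Choose $T$ so large that the first bracket is at most $-\frac12(|\xi|^2+h^2)$. The remaining terms are at most $C_T\varepsilon(r+\varepsilon)R^2$. Choosing $r$ and then $\varepsilon_0\le1$ small, we obtain $W(T)\le(1-\varepsilon/4)W(0)$. The difference is bounded by $CR$ within each window, so any two solutions converge to each other exponentially.

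Apply this to a solution and its shift by $2\pi/\nu$. The states sampled once per period form a Cauchy sequence, whose limit is a fixed point of the continuous period map. This proves existence, uniqueness and attraction.

Finally, $|1-\mathrm e^{2\pi(j\omega_i-\sigma_i)/\nu}|$ is bounded away from zero uniformly in $\sigma_i$. The periodic solution therefore has $y=O(\varepsilon)$. By (3), $u=\mathcal H[d]+O(\varepsilon)$ after one period, which gives the stated gain. ∎

**Remark 2.** Some restriction on the disturbance is necessary. Consider one undamped NI mode.

- Let $d$ be a nonzero constant and $\varepsilon k_hG(0)<1$. The gain mode has an equilibrium with $e\ne0$. The small undamped oscillations around it satisfy $k_he\dot e<\omega_he^2$, so they are closed-loop solutions. Hence no criterion that guarantees convergence for all inputs can yield Theorem 7.
- Let $d=\sin\nu t$ and $\omega_1=3\nu$. By direct integration, the third harmonic of $\mathcal H[d]$ is a nonzero multiple of $\sin\gamma\,(1-\cos\gamma)$. If (14) held with small $\eta$, then $u$ would eventually stay close to $\mathcal H[d]$ by (3), and $x_1$ would grow linearly. Thus (14) fails for small $\eta$ and every $\varepsilon>0$.

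The last theorem concerns plants that need not be NI.

**Theorem 8.** *Let $d=0$, let $\omega_1,\dots,\omega_n$ be rationally independent, and let $\alpha_i\in[0,\pi/2]$ be arbitrary. There are $\varepsilon_0,\kappa,C>0$, independent of the damping, such that for $0<\varepsilon\le\varepsilon_0$ every solution satisfies $|x(t)|+|u(t)|\le C\mathrm e^{-\kappa\varepsilon t}|x(0)|$.*

*Proof.* Let $I=\{i:\alpha_i=0\}$. Take $p_i=\rho>0$ for $i\in I$, and $p_i=1/(\beta_i\sin\alpha_i)$ otherwise. Then $2J=\rho J^{(0)}+J^{(1)}$, where

$$
J^{(0)}=\sum_{i\in I}\beta_i|\xi_i|^2\,\Im N_i,\qquad J^{(1)}=\sum_{i\notin I}|\xi_i|^2(\cot\alpha_i\,\Im N_i-\Re N_i).
$$

Both functions are continuous in $\xi$, by (3) and (5). By Theorem 3, $J^{(0)}\le0$, with equality only if $\xi_i=0$ for all $i\in I$. At any such $\xi\ne0$, Theorem 3 and (7) give $J^{(1)}<0$. Thus $J^{(0)}<0$ on the compact set $\{|\xi|=1,\ J^{(1)}\ge0\}$. For large $\rho$, we have $J<0$ on the unit sphere, and hence for all $\xi\neq0$. Lemma 5 with no disturbance, together with $|u|\le k_h|y|$, completes the proof. ∎

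**Remark 3.** Combining the sector constraint with the NNI inequality leads to a Popov test, which asks that $1/k_h-\varepsilon(1-\theta s)G(s)$ be positive real for some $\theta\ge0$. At undamped modes the residues must then be real, so $\cot\alpha_i=\theta\omega_i$. This excludes lags that increase with frequency, whereas Theorem 8 allows them.

**Remark 4.** In Lemma 5, the sign condition is used only through $J_T$ for one fixed $T$, and $J_T$ is continuous in the frequencies. The conclusions of Theorem 8, and of Theorem 6 for fixed $p$ and $\eta$, therefore hold with common constants on a neighborhood of each non-resonant frequency vector.

## IV. ILLUSTRATIVE EXAMPLE: A MEMS NANOPOSITIONER

In this section, we evaluate the formulas of Section III for the model and controller of [5]:

$$
G(s)=\frac{5.493\times10^8}{s^2+541.6s+5.465\times10^8},\qquad k_h=0.4939,\qquad\omega_h=1.1705\times10^4\ \mathrm{rad/s}.
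$$

The DC loop gain is about $0.5$, and we do not claim that it is small enough for Theorems 6–8. Theorem 3 has no gain restriction. It determines how the HIGS acts on a tone of amplitude $a$ at the modal frequency $\omega_1\approx2.338\times10^4$ rad/s. By (5), the power absorbed from this tone is proportional to $-\Im N_1$.

*No other input.* The describing function in [5] gives $\Im N_1=-\omega_h(\gamma_1-\sin\gamma_1)/(\pi\omega_1)$, where $\gamma_1=2\arctan(k_h\omega_1/\omega_h)\approx1.557$. Thus $\Im N_1\approx-0.089$.

*A sinusoidal scan.* Add a tone at $100$ Hz. By Theorem 3, $\Im N_1<0$ for every ratio of the two amplitudes. When the scan dominates, $\Im N_1$ tends to the value (17) with $\gamma\approx0.053$, which is about $-0.0045$. The scan weakens the absorption by a factor of about twenty, but cannot reverse it.

*A static offset.* Add instead a bias $c$. By Theorem 3, $\Im N_1=0$ exactly when

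$$
|c|\ge a\sqrt{1+(k_h\omega_1/\omega_h)^2}\approx1.405\,a.
$$

The same effect appears in closed loop under a step disturbance. Solutions that start in gain mode close to the loaded equilibrium remain in gain mode. Their characteristic polynomial is $s^2+541.6s+2.752\times10^8$, so they decay at the open-loop rate of $270.8\ \mathrm s^{-1}$.

## V. CONCLUSION

This paper shows that a HIGS is NI at each non-resonant tone of its input. Over all HIGS parameters and biased inputs, neither the non-resonance condition nor the NI phase range can be improved. For flexible structures with non-resonant frequencies and small loop gain, the property rules out appreciable energy build-up in any mode of an NI plant, gives a unique response to a sinusoid, and extends unforced stability to extra modal lags of up to $90^\circ$. The gain thresholds are uniform in the damping but are not explicit. Estimating them, and deciding whether lags beyond $90^\circ$ can always be tolerated, are left for future work.
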